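# What Dynamic Watermarking Can Protect in Nonlinear Systems and Vehicles: An Exact Small-Noise Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Watermarking is applied to autonomous vehicles through a linear time-varying (LTV) model, obtained by linearizing along the planned path. A successful attack moves the vehicle off that path, where the model no longer applies. Guarantees proved for the model therefore do not say where the real vehicle can be without an alarm.

This paper answers that question for smooth, partially observed, discrete-time systems with a known model, small additive Gaussian noise, and a compact operating envelope. The attacker may read and rewrite all measurements by any causal rule, but does not see the watermark. Open-loop stability is not assumed. As the noise level $\epsilon$ tends to zero, a deviating trajectory can be hidden if and only if its linearization carries, on every time interval, at least as much Fisher information about the input as that of the plan. Let $\rho^*$ be the largest long-run average damage of such a trajectory. One LTV test detects every attack whose average damage inside the envelope exceeds $\rho^*$ by a given margin, with a window length independent of $\epsilon$. Conversely, if the system starts on the worst such trajectory, no defense with input perturbations of size $o(\sqrt\epsilon)$ detects the attack in any fixed time. For a kinematic car with actuator noise and noisy full-state measurements, the trajectories that stay hidden for all time are exactly the rigid motions of the plan. The only exception is straight driving at constant speed, where overspeed can be hidden as well.

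## I. Introduction

An autonomous vehicle acts on the measurements it receives, so an attacker who alters them can alter its motion. Dynamic Watermarking counters this by adding a private random signal to the input and checking that the measurements respond to it. Porter et al. [1] ran an LTV version of the method [2] on a simulated car and a physical rover, and found that it detects replayed measurements. Their theory, however, concerns a linear plant and one parametric family of attacks. The vehicles are nonlinear, and an attacker need not use that family.

This paper determines, for small noise, which motions of the true nonlinear system can be concealed by an arbitrary sensor attack. It also shows that a test built from the LTV model alone attains the resulting limit on average damage.

### A. Vulnerability of Nonlinear Systems

Vehicles are not open-loop stable. Their speed, steering, heading, and position all integrate errors, so a distortion of vanishing power can build up into a large deviation. Khazraei and Pajic [3] construct stealthy attacks on incrementally unstable nonlinear plants under incrementally stabilizing feedback. Their attacker knows the true state and the applied input, and a watermark withholds this knowledge. Alisic and Amin [4] show that turning restricts the spoofing offsets that can be reused against a unicycle, for a given observer and without a watermark.

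### B. Attack Detection Algorithms

Mo and Sinopoli [5] introduced watermarking against replay attacks. Satchidanandan and Kumar [6] allow arbitrary attacks on several classes of linear systems and prove that an undetected attacker adds only a zero-power distortion to the noise. Their bounds on the state use open-loop stability. Ko et al. [7] extend the distortion guarantee to a kinematic vehicle. Hespanhol et al. [8] and Porter et al. [1], [2] treat general linear systems under generalized replay attacks. Chen et al. [9] treat replay attacks on nonlinear systems through incremental gains. We know of no earlier necessary and sufficient condition for a watermark to expose a deviation of a general nonlinear, partially observed system.

### C. Contributions

This paper makes three contributions, all in the small-noise setting of Section III. First, the trajectories that can be hidden are characterized by a family of matrix inequalities (Theorem IV.4). Second, a single test is shown to limit the average damage of every undetected attack, inside the operating envelope, to that of these trajectories plus any chosen margin (Theorem V.1). Third, the inequalities are solved completely for a kinematic car with actuator noise (Theorem VI.1). On routes that keep turning or changing speed, this gives a pointwise bound on the true speed and steering with every sensor compromised (Corollary VI.2).

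Two ingredients are classical. Gaussian linear experiments are ordered by their Fisher information [10], and the causal factorization in Lemma A.4 is a finite-dimensional case of interpolation in nest algebras [11], [12]. The principle that an attacker cannot separate the watermark from the noise comes from [6].

Sections II and III fix the notation and the model. Section IV characterizes the hidden trajectories, Section V gives the test, and Section VI treats the car. All theorems are proved in the appendix.

## II. Notation

The Euclidean and spectral norms are written $\|\cdot\|$, and $\|x\|_S^2=x^\top Sx$. The relation $X\succeq Y$ means that $X-Y$ is positive semidefinite. Time intervals $[m,n]$ consist of integers. The closed $\theta$-neighborhood of a set $\mathcal X$ is $\mathcal X_\theta$.

The Gaussian law with mean $\mu$ and covariance $\Sigma$ is $\mathcal N(\mu,\Sigma)$. The probability that a standard Gaussian variable exceeds $t$ is $\bar\Phi(t)$. Constants in $O(\cdot)$ do not depend on the noise level, the plan, or the attack.

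## III. Nonlinear System and Attack Model

Consider a system with state $x_n\in\mathbb R^p$, input $u_n\in\mathbb R^q$, measurement $y_n\in\mathbb R^r$, attack $v_n$, and reported measurement $\tilde y_n$:

$$x_{n+1}=f(x_n,u_n)+\epsilon w_n,\tag{1}$$

$$y_n=h(x_n)+\epsilon z_n,\qquad \tilde y_n=y_n+v_n.\tag{2}$$

Here $\epsilon\in(0,1]$ is the noise level. The noises $w_n\sim\mathcal N(0,\Sigma_w)$ and $z_n\sim\mathcal N(0,\Sigma_z)$ and the watermark $e_n\sim\mathcal N(0,\Sigma_e)$ are independent of each other and over time. A closed set $\mathcal X\subset\mathbb R^p$ is the *operating envelope*. A continuous function $\rho(x,\bar x)\in[0,1]$ gives the *damage* of being at $x$ instead of $\bar x$.

**Assumption III.1.** *The maps $f$ and $h$ are $C^2$, and $\Sigma_z$ and $\Sigma_e$ are positive definite. There is a discrete subgroup $\Gamma\subset\mathbb R^p$ such that $\mathcal X+\Gamma=\mathcal X$ and $\mathcal X/\Gamma$ is compact. For $g\in\Gamma$ we have $f(x+g,u)=f(x,u)+g$ and $Dh(x+g)=Dh(x)$, and $\rho$ is $\Gamma$-periodic in each argument.*

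Any compact envelope is covered by $\Gamma=\{0\}$. The subgroup only serves to accommodate angles and positions. The covariance $\Sigma_w$ may be singular.

A *plan* is a sequence $(\bar x_n,\bar u_n,K_n,P_n)_{n\in\mathbb Z}$ with $\bar x_n\in\mathcal X$ and $\bar x_{n+1}=f(\bar x_n,\bar u_n)$. The Jacobians $A_n=\partial_xf$, $B_n=\partial_uf$, and $C_n=Dh$ along the plan form its LTV model. The $K_n$ are feedback gains, and the $P_n\succeq0$ satisfy the Kalman recursion

$$\begin{gathered}V_n=(C_nP_nC_n^\top+\Sigma_z)^{-1/2},\qquad L_n=-A_nP_nC_n^\top V_n^2,\\ P_{n+1}=(A_n+L_nC_n)P_n(A_n+L_nC_n)^\top+L_n\Sigma_zL_n^\top+\Sigma_w.\end{gathered}\tag{3}$$

**Assumption III.2.** *The plan belongs to a set $\mathcal P$ that is invariant under time shifts and compact under termwise convergence, with states taken modulo $\Gamma$. Products of consecutive matrices $A_n+B_nK_n$ decay exponentially, uniformly over $\mathcal P$, and so do products of consecutive matrices $A_n+L_nC_n$.*

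For example, $\mathcal P$ may consist of the shifts of one periodic lap. Suitable $K_n$ and $P_n$ then exist if the LTV model is detectable and is stabilizable both from the input and from the process noise [13].

The watermarking controller uses only the LTV model. With $\tilde\eta_n=(\tilde y_n-h(\bar x_n))/\epsilon$ and $\hat\xi_0=0$, it is

$$u_n=\bar u_n+\epsilon a_n,\qquad a_n=K_n\hat\xi_n+e_n,\tag{4}$$

$$\nu_n=V_n(C_n\hat\xi_n-\tilde\eta_n),\qquad \hat\xi_{n+1}=A_n\hat\xi_n+B_na_n+L_nV_n^{-1}\nu_n.\tag{5}$$

This is the controller of [1] with the Kalman gain, and $\nu_n$ is its normalized residual.

**Assumption III.3.** *The report $\tilde y_n$ is a measurable function of $x_0,y_0,\dots,y_n$ and of a random element private to the attacker. That element and $x_0$ are jointly independent of the noises and of the defender's private randomness.*

The attacker may thus know the model, the plan, the test, and the initial state. An *attack-free run* has $v_n\equiv0$ and $x_0\sim\mathcal N(\bar x_0,\epsilon^2P_0)$.

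## IV. Asymptotic Guarantees

This section recalls the guarantee available for the LTV model and then gives the one that holds for the nonlinear system.

### A. Previous Asymptotic Guarantee

Porter et al. [1] consider two limits: the average covariance of the residual, and its average correlation with the watermark delayed by $\kappa$ steps. Their theorem states that a generalized replay attack of nonzero power on an LTV plant changes one of these limits. The true plant and the detector share the same matrices throughout. For (1)–(2), they cease to do so once the state leaves the plan.

### B. Proposed Asymptotic Guarantee

As long as the reports look normal, the input stays close to $\bar u_n$. Over short times the true state then follows an *open-loop trajectory*, meaning a solution of $\chi_{n+1}=f(\chi_n,\bar u_n)$. Let $A_n^\chi,B_n^\chi,C_n^\chi$ be the Jacobians at $(\chi_n,\bar u_n)$. The *linearized system* along $\chi$ is

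$$\xi_{n+1}=A_n^\chi\xi_n+B_n^\chi a_n+w_n,\qquad \eta_n=C_n^\chi\xi_n+z_n,\qquad y_n=h(\chi_n)+\epsilon\eta_n.\tag{6}$$

For $m<n$, stack $a=(a_m,\dots,a_{n-1})$ and $\eta=(\eta_m,\dots,\eta_n)$. Then

$$\eta=G^\chi a+F^\chi\xi_m+\zeta^\chi,\tag{7}$$

where the noise term $\zeta^\chi$ is centered Gaussian with covariance $\Omega^\chi\succ0$. For the plan, write $G=G^{\bar x}$, $F=F^{\bar x}$, and $\Omega=\Omega^{\bar x}+FP_mF^\top$. Define the Fisher information matrices

$$\mathcal I^\chi_{m,n}=(G^\chi)^\top(\Omega^\chi)^{-1}G^\chi,\qquad \mathcal I_{m,n}=G^\top\Omega^{-1}G.\tag{8}$$

The first measures what the attacker can learn about the inputs when the system is near $\chi$. The second measures what honest reports would reveal about them.

**Definition IV.1.** *An open-loop trajectory $\chi$ **masks** the plan on a time interval if $\mathcal I^\chi_{m,n}\succeq\mathcal I_{m,n}$ for all $m<n$ in that interval.*

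Every plan masks itself. The delay of [1] enters through the kernels of these matrices: an input that has reached the output by time $n$ along the plan must also have reached it along $\chi$.

**Definition IV.2.** *The **hidden damage** is*

$$\rho^*=\sup\ \limsup_{T\to\infty}\frac1T\sum_{n=0}^{T-1}\rho(\chi_n,\bar x_n),\tag{9}$$

*where the supremum is over plans in $\mathcal P$ and open-loop trajectories in $\mathcal X$ that mask them on $\mathbb Z$.*

The impossibility result applies to a much larger class than (4)–(5).

**Definition IV.3.** *A **defense** computes $u_n$ from a private random element and $\tilde y_0,\dots,\tilde y_n$, by any measurable rule that may depend on $\epsilon$. Its **view** over $T$ steps consists of that element and $\tilde y_0,\dots,\tilde y_{T-1}$. It is **gentle** if, in attack-free runs, $\|u_n-\bar u_n\|/\sqrt\epsilon\to0$ in probability for each $n$ as $\epsilon\to0$.*

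Gentle defenses include (4)–(5). They may also use secret gains, and colored, adaptive, or non-Gaussian watermarks much stronger than the noise.

**Theorem IV.4.** *Let Assumptions III.1–III.3 hold. Fix $T\ge1$, a plan, and an open-loop trajectory $\chi$ in $\mathcal X$ on $[0,T-1]$. Compare an attacked run from $x_0=\chi_0$ with an attack-free run.*

1. *Suppose that $\chi$ masks the plan on $[0,T-1]$. There is an attack, chosen without knowledge of the defense, with the following property. For every gentle defense, as $\epsilon\to0$, the total variation distance between the two views tends to zero and $\max_{n<T}\|x_n-\chi_n\|\to0$ in probability.*
2. *Suppose that $\chi$ does not mask the plan on $[0,T-1]$. Under the defense (4)–(5), that distance is bounded away from zero, uniformly over all attacks and all sufficiently small $\epsilon$.*

*Furthermore, some plan in $\mathcal P$ is masked on $\mathbb Z$ by a trajectory in $\mathcal X$ whose mean damage on $[0,T-1]$ is at least $\rho^*$ for every $T$.*

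Note that masking involves neither $\Sigma_e$ nor the feedback gains. If $f$ and $h$ are affine, every open-loop trajectory masks the plan. Any ability of a watermark to rule out such trajectories is therefore due to the nonlinearity.

## V. Statistical Tests

Theorem IV.4 concerns one trajectory and one horizon. This section gives a test that handles all trajectories at once, at a fixed small noise level.

### A. Previous Statistical Test

The test in [1] collects residuals and delayed watermarks over a sliding window, corrects for auto-correlation, and thresholds a Wishart negative log likelihood. With the Kalman gain, the residuals of the LTV model are already white. The trace term of that statistic is then a sum of squares, and it is the only term needed below.

### B. Modified Statistical Test

Divide time into *blocks* $[kN,kN+N-1]$ for $k\ge0$, and let

$$J_k=\sum_{n=kN}^{kN+N-1}\left(\|\nu_n\|^2+e_n^\top\Sigma_e^{-1}e_n\right).\tag{10}$$

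Block $k$ is *flagged* if $J_k>t^2$ or $\|\hat\xi_{kN}\|>R$. A *window* is a run of $M$ consecutive blocks. An alarm is raised at the end of any window with at least $\beta M$ flagged blocks. An alarm is also raised at once if $\|a_n\|>\epsilon^{-1/3}$.

The damage of a window $\mathcal W$ is

$$D(\mathcal W)=\frac1{MN}\sum_n\rho(x_n,\bar x_n),\tag{11}$$

where $n$ runs over those blocks of $\mathcal W$ during which the true state stays in $\mathcal X_\theta$. Nothing is claimed about blocks that leave this set.

**Theorem V.1.** *Let Assumptions III.1–III.3 hold, use the controller (4)–(5), and let $0<\delta<1$. There are an integer $N$ and positive constants $t,R,\beta,\theta,c,\epsilon_0$ such that the following hold for every plan in $\mathcal P$, every $\epsilon\le\epsilon_0$, and all $M,H\ge1$.*

1. *In an attack-free run, the probability of an alarm during the first $H$ blocks is at most*
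$$H\left(2e^{-cM}+e^{-c/\sqrt\epsilon}\right).\tag{12}$$
2. *For every attack, every initial state, and every window $\mathcal W$, the probability that $\mathcal W$ has fewer than $\beta M$ flagged blocks while $D(\mathcal W)>\rho^*+\delta$ is at most $2e^{-cM}$.*

Together, Theorems IV.4 and V.1 make $\rho^*$ an exact threshold. Any level of damage above it is detected with a window whose length is logarithmic in the inverse error probability and independent of $\epsilon$. For the worst plan and initial state, any level below it can be sustained over a fixed horizon while every gentle defense does no better than guessing as $\epsilon\to0$.

The test counts rare large values of $J_k$ instead of averaging. An attacker with surplus information on some blocks could use it to offset an average. Missing information, however, makes the tail of $J_k$ heavier, and a sufficiently high threshold exposes that tail regardless of the other blocks.

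**Example V.2.** Let $f(x,u)=\frac32\tanh x+u$, $h(x)=x$, $\mathcal X=[-2,2]$, and $\rho=\min(1,|x-\bar x|)$. The plan is the open-loop unstable equilibrium $\bar x=\bar u=0$. Every other open-loop trajectory converges to one of two equilibria $\pm x^\circ$. Since $\frac32\tanh\frac54>\frac54$, we have $x^\circ>\frac54$, so the slope there satisfies $A^\circ<\frac{11}{24}$.

At an equilibrium with slope $A$,
$$\eta_{j+1}-A\eta_j=a_j+w_j+z_{j+1}-Az_j.$$
The inverse information matrix is the covariance of these differences given $\eta_m$. The sum of its entries is $(n-m)(\Sigma_w+(1-A)^2\Sigma_z)+O(1)$. Masking by $\pm x^\circ$ would thus require $|1-A^\circ|\le\frac12$, which is false. Masking passes to limits of time shifts, so only the plan masks itself. Hence $\rho^*=0$, although the plant is unstable and its only sensor is compromised.

## VI. Vehicle Results

This section solves the masking inequalities for a car whose inputs are acceleration and steering rate. With position $\mathbf p_n\in\mathbb R^2$, heading $\psi_n$, speed $s_n$, steering curvature $\phi_n$, and sampling time $\tau$, the model is

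$$\begin{aligned}\mathbf p_{n+1}&=\mathbf p_n+\tau s_n(\cos\psi_n,\sin\psi_n),\\ \psi_{n+1}&=\psi_n+\tau s_n\phi_n,\\ (s_{n+1},\phi_{n+1})&=(s_n,\phi_n)+\tau(u_n+\epsilon d_n).\end{aligned}\tag{13}$$

The process noise $d_n\sim\mathcal N(0,\Sigma_d)$, with $\Sigma_d\succ0$, enters through the actuators. All states are measured, so $h(x)=x$. The matrix $\Sigma_z$ is diagonal, with equal entries for the two position coordinates.

The envelope is $0<s_-\le s\le s_+$ and $|\phi|\le\phi_+$, where $\tau s_+\phi_+<\pi$. The group $\Gamma$ is generated by full turns of the heading and an arbitrarily coarse lattice of positions. A *rigid motion* of a plan is its image under a rotation and translation of the plane.

**Theorem VI.1.** *Fix a plan for (13), and consider the open-loop trajectories in $\mathcal X$ that mask it on $\mathbb Z$.*

1. *If the plan is not straight driving at constant speed, they are exactly its rigid motions.*
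2. *If the plan is straight driving at constant speed $\bar s$, they are exactly the straight trajectories with constant speed in $[\bar s,s_+]$.*
3. *In the first case, add a scalar sensor $\ell(\mathbf p)$ with independent noise, where $\ell$ is $C^2$ and periodic under the position lattice. Suppose that every planned position maximizes $\|\nabla\ell\|$. Then every masking trajectory is a rigid motion of the plan whose positions all maximize $\|\nabla\ell\|$.*

So a watermark cannot certify the pose through ordinary position sensors, and at constant speed on a straight road it can only certify that the car is not too slow. Any turn or change of speed exposes offsets in both speed and steering. By part 3 and Theorem V.1, a lane sensor whose sensitivity peaks on the center line makes sustained lane departures detectable, even when that sensor is compromised too.

Speed and steering errors change slowly, so the bound on their average becomes a pointwise bound.

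**Corollary VI.2.** *Let Assumptions III.2 and III.3 hold for (13), and let $0<\delta<1$. Suppose that no plan in $\mathcal P$ is straight driving at constant speed, and that $(\bar s_n,\bar\phi_n)$ always stays at least $\delta$ inside its limits. Put $E_n=\|(s_n,\phi_n)-(\bar s_n,\bar\phi_n)\|$. Use the test of Theorem V.1 for the damage $\min(1,E_n)$ and the margin $\delta/2$, with $M\le\epsilon^{-1/2}$. Let $x_0\sim\mathcal N(\bar x_0,\epsilon^2P_0)$. Then, for all sufficiently small $\epsilon$ and every attack, the probability that $E_n$ exceeds $\delta$ during the first $H$ blocks with no earlier alarm is at most (12).*

With $M=\lfloor\epsilon^{-1/2}\rfloor$, both this probability and the false alarm probability remain small for a time exponential in $\epsilon^{-1/2}$.

## VII. Conclusion

For small Gaussian noise, a watermark certifies that the true trajectory is at least as informative about the input as the planned one, and no gentle defense certifies more on a fixed horizon. A test built from the LTV model attains the resulting limit on average damage against arbitrary causal sensor attacks. For a maneuvering kinematic car with actuator noise, the only deviations that stay hidden are rigid motions.

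The constants in Theorem V.1 come from compactness and are not explicit. The impossibility result starts the system on the hidden trajectory, and does not say how an attacker would bring it there unnoticed.

## Appendix

### A. Intermediate Results

The first lemma reduces (9) to finite intervals, by an argument familiar from ergodic optimization [14].

**Lemma A.1.** *The last assertion of Theorem IV.4 holds. Moreover, for each $\delta>0$ there are $N$ and $\gamma\in(0,1]$ with the following property. If an open-loop trajectory of a plan in $\mathcal P$ lies in $\mathcal X_\gamma$ on $[0,N-1]$ and has mean damage at least $\rho^*+\delta$ there, then*

$$\lambda_{\max}(\mathcal I_{m,n}-\mathcal I^\chi_{m,n})\ge\gamma\quad\text{for some }0\le m<n\le N-1.\tag{14}$$

*Proof.* The matrices (8) depend continuously on the plan and the trajectory. Pairs consisting of a plan and a masking trajectory in $\mathcal X$ therefore form a compact set modulo $\Gamma$. Let $\rho_N$ be the largest mean damage of such a pair on $[0,N-1]$, and let $\rho_\infty=\inf_N\rho_N$. Cutting a trajectory into pieces of length $N$ gives $\rho^*\le\rho_N$, so $\rho^*\le\rho_\infty$.

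Fix $j\ge1$, and take a pair attaining $\rho_N$ for some $N>2j^2+2j$. We claim that for some $k\in[j,N-j]$, the mean damage on $[k,k+i-1]$ is at least $\rho_\infty-1/j$ for all $1\le i\le j$. Otherwise, starting at time $j$, we could cover all but at most $2j$ times by consecutive intervals with mean below $\rho_\infty-1/j$. This would give
$$N(\rho_N-\rho_\infty)\le2j-(N-2j)/j<0,$$
a contradiction.

Shift this $k$ to the origin, and let $j\to\infty$ along a termwise convergent subsequence. The limit masks its plan on $\mathbb Z$, and all its forward means from time zero are at least $\rho_\infty$. Thus $\rho^*=\rho_\infty$, and the first assertion follows.

Now choose $N$ with $\rho_N<\rho^*+\delta$. If no $\gamma$ worked, counterexamples with $\gamma\to0$ would have a limit that lies in $\mathcal X$, masks its plan on $[0,N-1]$, and has mean damage above $\rho_N$. ∎

An attack may be discontinuous, so the linearization must be justified in total variation.

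**Lemma A.2.** *Fix $N$, and let $\chi$ be an open-loop trajectory on $[0,N-1]$ with $\chi_0\in\mathcal X_1$. Let $u_n=\bar u_n+\epsilon a_n$ be produced from $y_0,\dots,y_n$ by any randomized rule. Apply this rule to (1)–(2) started at $\chi_0+\epsilon\xi_0$, and to (6) started at $\xi_0$. For $1\le b\le\epsilon^{-1/2}$, call a time $n$ regular if $\|\xi_0\|\le b$ and $\|a_j\|,\|w_j\|\le b$ for all $j<n$.*

*Then $x_n=\chi_n+O(\epsilon b)$ at regular times. The two loops can be coupled, with the same $\xi_0$, process noise, and randomization, so that the probability that their outputs first differ at a regular time is $O(\epsilon b^2)$.*

*Proof.* At regular times the states lie in a fixed set that is compact modulo $\Gamma$, so the first two derivatives of $f$ and $h$ are bounded. Induction gives $x_n=\chi_n+O(\epsilon b)$. While the outputs agree, the inputs agree, and Taylor's theorem gives $x_n=\chi_n+\epsilon\xi_n+O(\epsilon^2b^2)$.

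Condition on the shared variables and the earlier outputs. The two versions of $y_n$ are then Gaussian with covariance $\epsilon^2\Sigma_z$, and their means differ by $O(\epsilon^2b^2)$. Their total variation distance is $O(\epsilon b^2)$. Couple them maximally at each of the $N$ steps. ∎

The next lemma shows that missing information forces a heavy tail.

**Lemma A.3.** *For all $N$ and $\gamma>0$ there is $\lambda>1$ with the following property. Suppose that $\chi_0\in\mathcal X_1$ and that (14) holds. Run (1)–(5) from $x_0=\chi_0$ and any fixed $\hat\xi_0$ with $\|\hat\xi_0\|\le R$. Then for every $t>0$ and every attack,*

$$\mathbb P(J_0>t^2)\ge\bar\Phi(t/\sqrt\lambda),$$

*provided that $\epsilon$ is below a bound depending only on $N,\gamma,t,R$, the model, and $\mathcal P$.*

*Proof.* First replace the plant by (6) with $\xi_0=0$. Take $m,n$ from (14). Condition on the attacker's random element and on all noises and watermarks before time $m$. This fixes $\xi_m$ and $\hat\xi_m$, and makes each $\tilde\eta_j$ a function of $\eta_m,\dots,\eta_j$. Stack $e=(e_m,\dots,e_{n-1})$, and put $S_e=I\otimes\Sigma_e^{-1}$.

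By (4)–(5),
$$a=\Theta e+a^0(\eta),$$
where $\Theta$ is a deterministic lower triangular matrix with unit diagonal and $a^0_j$ depends only on outputs before time $j$. By (7),
$$\zeta^\chi=\eta-G^\chi\Theta e-G^\chi a^0(\eta)-F^\chi\xi_m.$$
Each $\zeta^\chi_j$ is $\eta_j$ minus a function of $e$ and earlier outputs. By Fubini's theorem, the bijection $(e,\eta)\mapsto(e,\zeta^\chi)$ preserves Lebesgue measure. The density of $(e,\eta)$ is therefore proportional to
$$\exp\left(-\tfrac12\|e\|_{S_e}^2-\tfrac12\|\zeta^\chi\|^2_{(\Omega^\chi)^{-1}}\right).$$
Hence, given $\eta$, the watermark $e$ is Gaussian with inverse covariance
$$\Lambda^\chi=S_e+\Theta^\top\mathcal I^\chi_{m,n}\Theta.$$

The Kalman filter with prior covariance $P_m$ whitens $\Omega$. So, for any reports and inputs,
$$\sum_{j=m}^n\|\nu_j\|^2=\|Ga+F\hat\xi_m-\tilde\eta\|^2_{\Omega^{-1}}.$$
For fixed $\eta$, the sum of this expression and $\|e\|_{S_e}^2$ is a nonnegative quadratic function of $e$. Its quadratic part has matrix $\Lambda=S_e+\Theta^\top\mathcal I_{m,n}\Theta$. If $e^0(\eta)$ is its minimizer, then
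$$J_0\ge\|e-e^0(\eta)\|_\Lambda^2.\tag{15}$$

Choose $g$ such that $\Theta g$ is a unit eigenvector for the eigenvalue in (14). Then $g^\top\Lambda g\ge g^\top\Lambda^\chi g+\gamma$. Since $\Theta$, $\Theta^{-1}$, and $\mathcal I^\chi_{m,n}$ are uniformly bounded, $g^\top\Lambda g\ge\lambda\,g^\top\Lambda^\chi g$ for a uniform $\lambda>1$. Thus $\Lambda^{1/2}(\Lambda^\chi)^{-1}\Lambda^{1/2}$ has an eigenvalue of at least $\lambda$.

Given $\eta$, the projection of $\Lambda^{1/2}(e-e^0(\eta))$ on the corresponding unit eigenvector is Gaussian with variance at least $\lambda$. A Gaussian of given variance puts the most mass in $[-t,t]$ when it is centered. By (15), the linearized loop satisfies
$$\mathbb P(J_0>t^2)\ge2\bar\Phi(t/\sqrt\lambda).$$

It remains to return to the nonlinear plant. By (4)–(5), $a_j$ is bounded by a constant as long as the partial sum of (10) through time $j$ is at most $t^2$. Choose $b\ge1$ above this constant, and so large that $\mathbb P(\max_{j<N}\|w_j\|>b)\le\frac12\bar\Phi(t/\sqrt\lambda)$. Outside that event, the first time at which the partial sum exceeds $t^2$ is regular. Lemma A.2 therefore gives the lower bound $\frac32\bar\Phi(t/\sqrt\lambda)-O(\epsilon b^2)$ for the nonlinear loop. ∎

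The last lemma is known [11], [12]. Its short proof is included because it constructs the attack.

**Lemma A.4.** *Let $X$ and $Y$ be matrices of the same size with the same partition into block rows, and let $X_n,Y_n$ consist of their block rows $0,\dots,n$. If $Y_n^\top Y_n\preceq X_n^\top X_n$ for all $n$, then $Y=UX$ for a block lower triangular $U$ with $\|U\|\le1$.*

*Proof.* Suppose that $U_{n-1}$ has been constructed for $X_{n-1}$ and $Y_{n-1}$, starting from empty matrices. Put $U'=[\,U_{n-1}\ \ 0\,]$ and $Q=(I-U'^\top U')^{1/2}$. The last block row $Y'$ of $Y_n$ satisfies, for all $a$,
$$\|Y'a\|^2=\|Y_na\|^2-\|U'X_na\|^2\le\|QX_na\|^2.$$
So $QX_na\mapsto Y'a$ is a well-defined contraction. Extend it by zero on the orthogonal complement of its domain to a matrix $Z$. Append the block row $ZQ$ to $U'$ to obtain $U_n$. Then $U_nX_n=Y_n$ and $U_n^\top U_n\preceq U'^\top U'+Q^2=I$. ∎

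### B. Proofs of the General Results

*Proof (Theorem V.1).* Take $N$ and $\gamma$ from Lemma A.1 with margin $\delta/4$. Take $\lambda$ from Lemma A.3, and put
$$\theta=\gamma/2,\qquad \pi_t=\bar\Phi(t/\sqrt\lambda),\qquad \beta=\delta\pi_t/16.$$
A chi-squared variable with $N(q+r)$ degrees of freedom exceeds $(t-1)^2$ with probability $e^{-t^2/2+o(t^2)}$, whereas $\pi_t=e^{-t^2/(2\lambda)+o(t^2)}$. Since $\lambda>1$, we can fix $t>1$ such that the former probability is at most $\beta/4$. Below, $R$ is chosen large, and then $c$ and $\epsilon_0$ are chosen small.

*Part 1.* Put $\xi_n=(x_n-\bar x_n)/\epsilon$, and compare the loop with its linearization along the plan, driven by the same noises. In the coordinates $(\hat\xi_n-\xi_n,\hat\xi_n)$, the linear loop is a cascade with diagonal blocks $A_n+L_nC_n$ and $A_n+B_nK_n$. It is therefore uniformly exponentially stable.

Outside an event of probability $He^{-c/\sqrt\epsilon}$,
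$$\|\xi_0\|,\ \|e_n\|,\ \|w_n\|,\ \|z_n\|\le\epsilon^{-1/4}\qquad\text{for all }0\le n<HN.\tag{16}$$
The linear loop then has state $O(\epsilon^{-1/4})$. As long as the two states differ by at most one, the Taylor remainders in the scaled equations are $O(\epsilon\cdot\epsilon^{-1/2})$. By stability, the difference at the next step is $O(\sqrt\epsilon)$, with a constant independent of time. For small $\epsilon$, induction gives this bound for all $n<HN$.

In particular $\|a_n\|=O(\epsilon^{-1/4})$, so the input alarm is not raised. Also, a flagged block must have $J_k>(t-1)^2$ or $\|\hat\xi_{kN}\|>R-1$ in the linear loop.

In the linear loop, the $J_k$ are independent chi-squared variables with $N(q+r)$ degrees of freedom. By Hoeffding's inequality, the first condition holds on at least $\beta M/2$ blocks of a given window with probability at most $e^{-\beta^2M/8}$.

By stability, the $M$ vectors $\hat\xi_{kN}$ of the window form a centered Gaussian vector with covariance at most $b_1I$, for a constant $b_1$ independent of the window and of $M$. Hence
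$$\mathbb E\exp\left(\sum_k\|\hat\xi_{kN}\|^2/(4b_1)\right)\le2^{pM/2}.$$
The second condition thus holds on at least $\beta M/2$ blocks with probability at most $2^{pM/2}e^{-\beta M(R-1)^2/(8b_1)}$. This is at most $e^{-M}$ for large $R$. A union bound over at most $H$ windows gives (12).

*Part 2.* For block $k$, let $\chi$ be the open-loop trajectory with $\chi_{kN}=x_{kN}$. Call the block *exposed* if, on the block, $\chi$ lies in $\mathcal X_\gamma$ and has mean damage at least $\rho^*+\delta/4$. This property is determined by the past, meaning $x_0$, the attacker's random element, and all noises and watermarks before time $kN$.

Given the past, an exposed block is flagged with probability at least $\pi_t$. This is immediate if $\|\hat\xi_{kN}\|>R$. Otherwise it follows from Lemmas A.1 and A.3 applied to the shifted plan.

Call a block *noisy* if $\|w_n\|>R$ at some time in it. Take $R$ so large that this has probability at most $\delta/16$.

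Consider a block counted in (11) that is not flagged, exposed, or noisy. Its inputs $a_n$ are bounded by a constant, so $x_n=\chi_n+O(\epsilon)$ by Lemma A.2. For small $\epsilon$, the trajectory $\chi$ then lies in $\mathcal X_\gamma$, so its mean damage is below $\rho^*+\delta/4$. By uniform continuity, the true mean damage of the block is at most $\rho^*+\delta/2$. If $\mathcal W$ contains $M_f$ flagged, $M_x$ exposed, and $M_w$ noisy blocks, it follows that
$$D(\mathcal W)\le\rho^*+\delta/2+(M_f+M_x+M_w)/M.$$

By the Azuma–Hoeffding inequality, $\pi_tM_x\le M_f+\beta M$ except with probability $e^{-\beta^2M/2}$. By Hoeffding's inequality, $M_w\le\delta M/8$ except with probability $e^{-\delta^2M/128}$. If both bounds hold and $M_f<\beta M$, then $M_f\le\delta M/16$ and $M_x\le\delta M/8$. Therefore $D(\mathcal W)\le\rho^*+\delta$. ∎

*Proof (Theorem IV.4).* For part 1, form the matrices in (7)–(8) on $[0,T-1]$. Let $W$ and $W^\chi$ be the inverses of the lower triangular Cholesky factors of $\Omega$ and $\Omega^\chi$. Their leading blocks whiten the leading blocks of these covariances. The inequalities $\mathcal I^\chi_{0,n}\succeq\mathcal I_{0,n}$ are therefore the hypothesis of Lemma A.4 for $X=W^\chi G^\chi$ and $Y=WG$. Let $U$ be the resulting contraction.

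The attacker draws $\zeta'\sim\mathcal N(0,I-UU^\top)$ in advance. It computes $\eta_n=(y_n-h(\chi_n))/\epsilon$ and reports $\tilde y_n=h(\bar x_n)+\epsilon\tilde\eta_n$, where
$$\tilde\eta=W^{-1}(UW^\chi\eta+\zeta').\tag{17}$$
This rule is causal, since all three matrices are block lower triangular.

If the plant is (6) with $\xi_0=0$, then (17) gives
$$\tilde\eta=Ga+\zeta,\qquad \zeta=W^{-1}(UW^\chi\zeta^\chi+\zeta')\sim\mathcal N(0,\Omega),$$
with $\zeta$ independent of the defender's random element. The attack-free system linearized along the plan obeys the same equation, with noise of the same law. Since $G$ is strictly causal, the view is the same function of $\zeta$ and the defender's random element in both cases. The two linearized loops thus give identically distributed views.

For a gentle defense there is $b=b(\epsilon)\to\infty$, with $\epsilon b^2\to0$, such that $\max_{n<T}\|a_n\|\le b$ with probability tending to one in the attack-free run. By Lemma A.2 along the plan, the views of this run and of its linearization have total variation distance tending to zero.

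The inputs are functions of the view. The same input bound therefore holds with probability tending to one in both linearized loops. Lemma A.2 along $\chi$ now shows that the views of the attacked linearized loop and the attacked nonlinear loop have distance tending to zero. It also gives $x_n=\chi_n+O(\epsilon b)$ with probability tending to one. This proves part 1.

For part 2, (14) holds with $N=T$ and some $\gamma>0$. By Lemma A.3, every attack gives $\mathbb P(J_0>t^2)\ge\bar\Phi(t/\sqrt\lambda)$ for small $\epsilon$. By the comparison following (16), the attack-free probability is at most the chi-squared tail at $(t-1)^2$ plus $o(1)$. For a large fixed $t$, that tail is strictly smaller than $\bar\Phi(t/\sqrt\lambda)$. Since $J_0$ is a function of the view, part 2 follows. The last assertion is in Lemma A.1. ∎

### C. Proofs of the Vehicle Results

*Proof (Theorem VI.1).* Symbols with a bar refer to the plan, and the corresponding symbols without one refer to $\chi$. Both have the same inputs, so $s_n-\bar s_n$ and $\phi_n-\bar\phi_n$ are constant. Steps 1 to 3 hold with or without the sensor $\ell$.

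*Step 1: removing the noise.* All states are measured, so $G$ and $G^\chi$ are injective. Put $S_z=I\otimes\Sigma_z^{-1}$ and $\Omega_0=S_z^{-1}+FP_mF^\top$. The process noise enters with the input, so $\Omega=\Omega_0+G(I\otimes\Sigma_d)G^\top$. The Woodbury identity gives
$$\mathcal I_{m,n}^{-1}=(G^\top\Omega_0^{-1}G)^{-1}+I\otimes\Sigma_d.$$
The same formula holds along $\chi$, with $S_z^{-1}$ in place of $\Omega_0$. Masking is therefore equivalent to
$$\|G^\chi a\|^2_{S_z}\ge\|Ga\|^2_{\Omega_0^{-1}}=\min_g\left(\|Ga+FP_m^{1/2}g\|^2_{S_z}+\|g\|^2\right)\tag{18}$$
for all intervals and all $a$. In particular, $\|G^\chi a\|_{S_z}\ge\|Ga\|_{S_z}$ is sufficient.

For a finitely supported input $a$, let $\xi^\chi$ and $\xi$ be the noise-free responses of the two linearizations that vanish in the distant past. We claim that masking implies
$$\sum_{n\in\mathbb Z}\|C_n\xi_n\|^2_{\Sigma_z^{-1}}\le\sum_{n\in\mathbb Z}\|C^\chi_n\xi^\chi_n\|^2_{\Sigma_z^{-1}}.\tag{19}$$

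First note that a zero-input response tending to zero in either direction of time is zero. Indeed, its speed and curvature components are constant and hence vanish. The same reasoning then applies to its heading, and finally to its position.

Assume that the right side of (19) is finite. For large $k$, (18) provides a zero-input response $\xi^{(k)}$ of the plan's linearization such that $\sum_{|n|\le k}\|C_n(\xi_n+\xi_n^{(k)})\|^2_{\Sigma_z^{-1}}$ is at most that right side. All states are measured, so a subsequence converges termwise to a zero-input response $\xi^\infty$ on $\mathbb Z$. By Fatou's lemma, the same bound holds for $\xi+\xi^\infty$ with the sum taken over $\mathbb Z$. Then $\xi^\infty_n\to0$ as $n\to-\infty$, so $\xi^\infty=0$. This proves (19).

If $\xi^\chi$ is finitely supported, (19) shows that $\xi$ is eventually a zero-input response tending to zero. So $\xi$ is finitely supported too.

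*Step 2: a projective map between the two paths.* Define vectors in $\mathbb R^3$ by
$$\mathsf t_n=(\cos\psi_n,\sin\psi_n,0),\qquad \mathsf n_n=(-\sin\psi_n,\cos\psi_n,0),\qquad \mathsf p_n=(\mathbf p_n,1).$$
Write $\xi_n^\chi=(\mathbf p'_n,\psi'_n,s'_n,\phi'_n)$. The components $s'_n$ and $\phi'_n$ are common to both linearizations, and they can be any finitely supported sequences.

Put $\omega_n=\phi_ns'_n+s_n\phi'_n$ and $Z_n=((\mathbf p'_n)^\perp+\psi'_n\mathbf p_n,\ \psi'_n)$, where $\perp$ denotes rotation by $\pi/2$. Linearizing (13) gives
$$Z_{n+1}-Z_n=\tau(s'_n\mathsf n_n+\omega_n\mathsf p_{n+1}).$$
So $\xi^\chi$ is finitely supported exactly when $\sum_n(s'_n\mathsf n_n+\omega_n\mathsf p_{n+1})=0$. The same holds for the plan, with
$$\bar\omega_n=\mu_n\omega_n+\Delta_ns'_n,\qquad \mu_n=\bar s_n/s_n,\qquad \Delta_n=\bar\phi_n-\mu_n\phi_n.$$

Suppose that $\chi$ masks the plan. By Step 1, the sum for the plan vanishes whenever the sum for $\chi$ does. It is therefore the image of the latter under a fixed $3\times3$ matrix $\Xi$. Since $s_n>0$, the sequences $s'_n$ and $\omega_n$ can be chosen independently. Comparing coefficients gives, for all $n$,
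$$\Xi\mathsf p_{n+1}=\mu_n\bar{\mathsf p}_{n+1},\qquad \Xi\mathsf n_n=\bar{\mathsf n}_n+\Delta_n\bar{\mathsf p}_{n+1}.\tag{20}$$
Since $\mathsf p_{n+1}-\mathsf p_n=\tau s_n\mathsf t_n$, the first identity yields
$$\Xi\mathsf t_n=\mu_{n-1}\mu_n\bar{\mathsf t}_n+\frac{\mu_n-\mu_{n-1}}{\tau s_n}\,\bar{\mathsf p}_{n+1}.\tag{21}$$

*Step 3: rigidity.* The frames $(\mathsf t_n,\mathsf n_n,\mathsf p_{n+1})$ and $(\bar{\mathsf t}_n,\bar{\mathsf n}_n,\bar{\mathsf p}_{n+1})$ have determinant one. By (20)–(21), $\det\Xi=\mu_{n-1}\mu_n^2$ for all $n$. The sequence $l_n=\log\mu_n-\frac13\log\det\Xi$ thus satisfies $l_{n-1}=-2l_n$. It is bounded on $\mathbb Z$, so it vanishes. Hence $\mu_n$ equals a constant $\mu$, and $\Xi\mathsf t_n=\mu^2\bar{\mathsf t}_n$.

Suppose that $\phi_n\ne0$ for some $n$, and put $\alpha=\tau s_n\phi_n$. Then $\sin\alpha\ne0$. Applying $\Xi$ to $\mathsf t_{n+1}=\cos\alpha\,\mathsf t_n+\sin\alpha\,\mathsf n_n$ gives
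$$\mu^2\bar{\mathsf t}_{n+1}=\mu^2\cos\alpha\,\bar{\mathsf t}_n+\sin\alpha\,(\bar{\mathsf n}_n+\Delta_n\bar{\mathsf p}_{n+1}).$$
The third coordinate gives $\Delta_n=0$, and comparing lengths then gives $\mu=1$. So speed and curvature agree with the plan at time $n$, and hence at all times. Thus $\chi$ is a rigid motion of the plan.

Suppose instead that $\phi_n\equiv0$. Then $\mathsf t_n$ is constant, so $\bar{\mathsf t}_n$ is constant and $\bar\phi_n\equiv0$. The difference $s_n-\bar s_n=(1-\mu)s_n$ is also constant. Either $\mu=1$ and $\chi$ is a rigid motion of the plan, or both trajectories are straight with constant speed.

*Step 4: the three assertions.* A rigid motion rotates the position response and leaves the other components unchanged. Without the sensor $\ell$, it therefore gives $\|G^\chi a\|_{S_z}=\|Ga\|_{S_z}$, and it masks the plan. With Step 3, this proves part 1.

For part 2, Step 3 shows that a masking trajectory is straight with constant speed. After rigid motions, we may take both headings to be zero. The speed, curvature, and along-track responses then agree. The heading and cross-track responses of the plan are $\mu$ and $\mu^2$ times those of $\chi$. If $\mu\le1$, the sufficient condition after (18) holds. If $\mu>1$, take $s'\equiv0$, and let $\phi'$ equal $1,-2,1$ at three consecutive times and zero elsewhere. Both responses are finitely supported, and (19) fails.

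For part 3, Step 3 shows that $\chi$ is a rigid motion of the plan, with some rotation $\mathsf R$. Fix $n$ and put $g=\nabla\ell(\bar{\mathbf p}_n)$. Prescribe the plan's position response to be $g$ at time $n$ and zero at all other times. The linearized position equation determines finitely supported speed and heading responses. The remaining equations then determine a finitely supported curvature response and input. The five original sensors contribute equally to both sides of (19), which leaves
$$\|g\|^2\le|\nabla\ell(\mathbf p_n)^\top\mathsf Rg|.$$
Hence $\|\nabla\ell(\mathbf p_n)\|\ge\|g\|$, so $\mathbf p_n$ maximizes $\|\nabla\ell\|$. ∎

*Proof (Corollary VI.2).* Theorem VI.1 gives $\rho^*=0$ for this damage. Work on the event (16), where $E_0=O(\epsilon^{3/4})$. Before an alarm, $\|a_n\|\le\epsilon^{-1/3}$, so $E_n$ changes by $O(\epsilon^{2/3})$ per step and by $O(\epsilon^{1/6})$ over $M+1$ blocks.

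Let $n$ be the first time with $E_n>\delta$, and suppose that no alarm precedes it. For small $\epsilon$ we have $n\ge(M+1)N$, and $\delta/2<E_j\le\delta$ throughout the last window completed before $n$. The state stays in $\mathcal X$ on that window. Its damage therefore exceeds $\delta/2$, although it has fewer than $\beta M$ flagged blocks. Part 2 of Theorem V.1, a union bound over at most $H$ windows, and the probability that (16) fails give (12). ∎
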